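# Acceleration under a Gradient Aiming Condition without Stochastic Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermant proved accelerated rates for the Nesterov ODE and for continuized Nesterov momentum on smooth Polyak–Łojasiewicz functions that satisfy an aiming condition. The proof for the algorithm uses a Poisson-driven stochastic differential equation, an Itô formula, a stopping theorem and a concentration bound for the jump times. We give a short, self-contained proof that uses none of these. Once one weight in the usual Lyapunov function is changed, every iteration contracts that function in expectation, as one sees by integrating a scalar differential inequality. The assumptions, algorithm and constants are unchanged, and the conclusion is slightly stronger.

## 1 Introduction

Momentum improves the convergence rate of gradient descent from $\mu/L$ to $\sqrt{\mu/L}$ on $L$-smooth, $\mu$-strongly convex functions [7]. No first-order method achieves this gain if strong convexity is weakened to the Polyak–Łojasiewicz (PL) inequality [10]. Hermant [4] showed that a gain reappears when the gradient is also well aligned with the direction of the minimizer, in the sense that
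$$\langle\nabla f(x),x-x^*\rangle\ge a\|\nabla f(x)\|\,\|x-x^*\|$$
for a large enough $a\in(0,1]$.

The main result of that work, [4, Theorem 5.3], has two parts. Part (i) concerns the Nesterov ODE and is a direct Lyapunov computation. Part (ii) concerns Nesterov's algorithm with random coefficients, built from the jump times $T_k$ of a Poisson process. Its proof embeds the iterates $\tilde x_k$ in a continuous-time jump process and uses stochastic calculus to reach a bound of the form
$$\mathbb E\big[e^{\theta T_k}(f(\tilde x_k)-f^*)\big]\le K_0. \tag{1}$$
A concentration inequality then replaces $T_k$ by a fraction of $k$. In this work we analyze a single iteration directly, and obtain (1) with $k$ in place of $T_k$.

### 1.1 Contributions

**(1.)** We show in Section 3 that a reweighted Lyapunov function contracts in expectation by the factor $e^{-\theta}$ at every iteration. The only probabilistic input is the density of the exponential law.

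**(2.)** We deduce both parts of [4, Theorem 5.3] in Section 4. In part (ii), the loss in the exponent and one of the two terms in the failure probability disappear. The same proof covers the stochastic-gradient version of the theorem (Appendix A.2).

### 1.2 Related Work on Continuized Momentum

The continuized method is due to Even et al. [1]. So are its description as a linear flow interrupted by gradient steps, and the cancellation of inner products between these two phases. We use both ideas. That paper gives an elementary sketch of its analysis, but its complete proof uses stochastic calculus. Wang and Wibisono [9] extended this proof to strongly quasar-convex functions, and Hermant et al. [5] refined the stopping and concentration steps. The proof in [4] follows these works, as does the later zeroth-order analysis in [2].

Our integration step is the identity $\mathbb E[\phi(S)-\phi'(S)]=\phi(0)$ for an exponential variable $S$, which Zhang and Cutkosky [11, Lemma 3.1] used in non-smooth non-convex optimization. A discrete potential argument for a randomized Heavy Ball method appears in [3]. Tyurin et al. [8, Table 72] report an expected-accuracy guarantee with a deterministic budget for a continuized method on strongly quasar-convex functions. We have not examined its proof, and claim no priority for bounds in plain expectation as such.

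Lemma 3.1 and the proof for the ODE are the arguments of [4] in condensed form. The simplification lies in Lemma 3.2.

## 2 Background

Throughout, $f:\mathbb R^d\to\mathbb R$ is $C^1$ and has a unique minimizer $x^*$, with $f^*=f(x^*)$. The assumptions and the dynamics are invariant under translations, so we take $x^*=0$ and $f^*=0$.

### 2.1 Algorithms and Equations

**Nesterov's Momentum.** Given constants $\eta,\eta',\gamma'>0$ and $\gamma\ge0$, the ODE is
$$\dot x_t=\eta(z_t-x_t)-\gamma\nabla f(x_t),\qquad \dot z_t=\eta'(x_t-z_t)-\gamma'\nabla f(x_t), \tag{NMO}$$
and the algorithm is
$$\begin{cases}\tilde y_k=\tilde x_k+\alpha_k(\tilde z_k-\tilde x_k),\\ \tilde x_{k+1}=\tilde y_k-\gamma\nabla f(\tilde y_k),\\ \tilde z_{k+1}=\tilde z_k+\beta_k(\tilde y_k-\tilde z_k)-\gamma'\nabla f(\tilde y_k).\end{cases} \tag{NM}$$
As in [4, Appendix D.3], both variables start at one deterministic point: $z_0=x_0$ and $\tilde z_0=\tilde x_0=x_0$.

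**Continuized Parameterization.** The waiting times $S_k=T_{k+1}-T_k$ are independent, with density $e^{-s}$ on $\mathbb R_+$, and
$$\alpha_k=\frac{\eta\,(1-e^{-(\eta+\eta')S_k})}{\eta+\eta'},\qquad \beta_k=\frac{\eta'\,(1-e^{-(\eta+\eta')S_k})}{\eta'+\eta e^{-(\eta+\eta')S_k}}.$$

### 2.2 Geometrical Setting

Let $L,\mu>0$ and $a\in(0,1]$. We assume $f\in \mathrm{PL}^\mu\cap\mathrm{AC}^a\cap\mathrm{LS}^L$, which means that for all $x,y\in\mathbb R^d$,
$$\|\nabla f(x)\|^2\ge2\mu f(x), \tag{PL}$$
$$\langle\nabla f(x),x\rangle\ge a\|\nabla f(x)\|\,\|x\|, \tag{AC}$$
$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac L2\|x-y\|^2. \tag{LS}$$
Let $\mu_0$ and $L_0$ be the best constants in
$$\tfrac{\mu_0}2\|x\|^2\le f(x)\le\tfrac{L_0}2\|x\|^2. \tag{QG}$$
They satisfy $\mu\le\mu_0\le L_0\le L$. This classical fact is built into their definition in [4], and we recall its proof in Appendix B.

**Choice of Parameters.** Set $b:=\sqrt{\mu_0L_0}$. In both parts of [4, Theorem 5.3], the parameters satisfy
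$$\gamma'=\eta/b,\qquad \eta'=\theta:=a\eta\sqrt{\mu/L_0}. \tag{2}$$
For (NMO) one takes $\eta=\sqrt b$ and any $\gamma\ge0$. For (NM) one takes $\eta=\sqrt{b/L}$ and $\gamma=1/L$. In the latter case $\theta^2=a^2\sqrt{\mu_0/L_0}\;\mu/L$, and so
$$b\gamma'^2=\gamma,\qquad \theta^2\le\gamma\mu\le1. \tag{3}$$

## 3 From the Aiming Condition to a One-Step Contraction

The aiming condition is used only through the following inequality.

**Lemma 3.1.** *Under (2), for every $y\in\mathbb R^d$,*
$$\eta\langle\nabla f(y),y\rangle\ge2\theta\max\Big\{f(y),\ \tfrac b2\|y\|^2\Big\}.$$

*Proof.* By (AC) and (PL), the left side is at least $a\eta\sqrt{2\mu f(y)}\,\|y\|=\theta\sqrt{2f(y)}\cdot\sqrt{L_0}\,\|y\|$. By (QG), we have $\sqrt{L_0}\,\|y\|\ge\sqrt{2f(y)}$, which gives the first bound, and $\sqrt{2f(y)}\ge\sqrt{\mu_0}\,\|y\|$, which gives the second. ∎

The usual Lyapunov function is $f(x)+\frac b2\|z\|^2$. We discount its second term and set
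$$V(x,z):=f(x)+e^{-\theta}\,\tfrac b2\|z\|^2.$$

**Lemma 3.2.** *With the parameters above, the iterates of (NM) satisfy*
$$\mathbb E\big[V(\tilde x_{k+1},\tilde z_{k+1})\mid \tilde x_k,\tilde z_k\big]\le e^{-\theta}\,V(\tilde x_k,\tilde z_k).$$

*Proof.* The waiting time $S_k$ is independent of $(\tilde x_k,\tilde z_k)$, so we may fix $(\tilde x_k,\tilde z_k)=(x,z)$.

**Step 1 (the iteration as a function of the waiting time).** For $s\ge0$, write $\varepsilon=e^{-(\eta+\theta)s}$ and set
$$y(s)=x+\frac{\eta(1-\varepsilon)}{\eta+\theta}(z-x),\qquad w(s)=z+\frac{\theta(1-\varepsilon)}{\eta+\theta}(x-z),\qquad g(s)=\nabla f(y(s)).$$
Note that $y-z=\frac{\theta+\eta\varepsilon}{\eta+\theta}(x-z)$. Hence, when $S_k=s$, we have $\tilde y_k=y$ and $z+\beta_k(y-z)=w$, and the next iterate is $(y-\gamma g,\ w-\gamma'g)$. The values of $V$ before and after the gradient step are
$$\phi(s):=V(y,w),\qquad \psi(s):=V(y-\gamma g,\ w-\gamma'g).$$
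Since $w-y=\varepsilon(z-x)$, we have $y'=\eta(w-y)$ and $w'=\theta(y-w)$. Therefore
$$\phi'=\eta\langle g,w-y\rangle+\theta e^{-\theta}b\,\langle w,y-w\rangle. \tag{4}$$

**Step 2 (LS + PL).** By (LS), $f(y-\gamma g)\le f(y)-\frac\gamma2\|g\|^2$. Expanding $\|w-\gamma' g\|^2$ with $b\gamma'=\eta$ and $b\gamma'^2=\gamma$ gives
$$\psi\le\phi-e^{-\theta}\eta\langle g,w\rangle-(1-e^{-\theta})\tfrac\gamma2\|g\|^2. \tag{5}$$
By (PL) and (3), $\frac\gamma2\|g\|^2\ge\theta^2f(y)$. Put $u:=(e^\theta-1)/\theta$, which lies in $(1,2)$ because $0<\theta\le1$. Multiplying (5) by $e^\theta$, we get
$$e^\theta\psi-\phi\le\theta u\big(\phi-\theta^2f(y)\big)-\eta\langle g,w\rangle. \tag{6}$$

**Step 3 (use the aiming condition).** Add (4) and (6). The terms in $\langle g,w\rangle$ cancel, and completing the square in $w$ gives
$$\begin{aligned}e^\theta\psi-\phi+\phi'&\le\theta u(1-\theta^2)f(y)+\theta e^{-\theta}\,\tfrac b2\big(2\langle w,y\rangle-(2-u)\|w\|^2\big)-\eta\langle g,y\rangle\\ &\le\theta\Big[u(1-\theta^2)\,f(y)+\frac{e^{-\theta}}{2-u}\cdot\tfrac b2\|y\|^2\Big]-\eta\langle g,y\rangle.\end{aligned}$$
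The two coefficients in the bracket are nonnegative, and their sum is at most $2$:
$$u(1-\theta^2)+\frac{e^{-\theta}}{2-u}\ \le\ \frac{1-\theta^2+e^{-\theta}}{2-u}\ \le\ \frac{2-\theta-\theta^2/2}{1-\theta/2-\theta^2/4}\ =\ 2.$$
The first inequality uses $u(2-u)\le1$. The second uses the Taylor bounds $e^{-\theta}\le1-\theta+\frac{\theta^2}2$ and $u\le1+\frac\theta2+(e-\frac52)\theta^2\le1+\frac\theta2+\frac{\theta^2}4$. Lemma 3.1 now gives
$$e^\theta\psi(s)\le\phi(s)-\phi'(s)\qquad\text{for all }s\ge0.$$

**Step 4 (integrate).** Since $\phi\ge0$, for every $R>0$,
$$e^\theta\int_0^Re^{-s}\psi(s)\,ds\le-\int_0^R\big(e^{-s}\phi(s)\big)'\,ds\le\phi(0)=V(x,z).$$
As $\psi\ge0$, letting $R\to\infty$ gives $e^\theta\,\mathbb E[\psi(S_k)]\le V(x,z)$. ∎

**The Role of the Weight.** With the usual Lyapunov function, the terms in $\langle g,w\rangle$ cancel in $\psi+\phi'$. The gain then accrues with the elapsed time, which produces the random factor in (1). With the weight $e^{-\theta}$, they cancel in $e^\theta\psi+\phi'$, so the gain is a fixed factor per gradient step.

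## 4 Acceleration for PL Functions with an Aiming Condition

The following statement contains [4, Theorem 5.3]. Its parameters are those of Section 2.2, written out.

**Theorem 4.1.** *Let $f\in\mathrm{PL}^\mu\cap\mathrm{AC}^a\cap\mathrm{LS}^L$ and $K_0:=\big(1+\sqrt{L_0/\mu_0}\big)(f(x_0)-f^*)$.*

*(i) Consider a solution of (NMO) with $\gamma\ge0$ and*
$$\gamma'=(\mu_0L_0)^{-1/4},\qquad \eta=(\mu_0L_0)^{1/4},\qquad \eta'=\theta=a\Big(\frac{\mu_0}{L_0}\Big)^{1/4}\sqrt\mu.$$
*Then $f(x_t)-f^*\le K_0e^{-\theta t}$ for all $t\ge0$.*

*(ii) Consider (NM) with the continuized parameterization and*
$$\gamma=\frac1L,\qquad \gamma'=\frac1{(\mu_0L_0)^{1/4}\sqrt L},\qquad \eta=\frac{(\mu_0L_0)^{1/4}}{\sqrt L},\qquad \eta'=\theta=a\Big(\frac{\mu_0}{L_0}\Big)^{1/4}\sqrt{\frac\mu L}.$$
*Then, for all $k\in\mathbb N$ and $c_0>1$,*
$$\mathbb E[f(\tilde x_k)-f^*]\le K_0e^{-\theta k},\qquad \mathbb P\big(f(\tilde x_k)-f^*\le c_0K_0e^{-\theta k}\big)\ge1-\frac1{c_0}. \tag{7}$$
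*In particular, for every $c_1\in(0,1)$,*
$$\mathbb P\big(f(\tilde x_k)-f^*\le c_0K_0e^{-\theta(1-c_1)k}\big)\ge1-\frac1{c_0}-e^{-(c_1-1-\log c_1)k}. \tag{8}$$

The remaining lines of the proof are in Appendix A.1. The bound stated in [4] is (8).

**Comparison of the Proofs.** The proof of (ii) in [4] imports four results, collected in its Appendix F. The table shows what replaces each of them.

| Tool used in [4] | Replacement |
|---|---|
| Exact discretization of the Poisson-driven equation | The explicit formulas of Step 1 |
| Itô formula for jump processes | The fundamental theorem of calculus |
| Martingale stopping theorem at time $T_k$ | Induction on $k$ |
| Chernoff bound for $T_k$, with Markov's inequality | Markov's inequality alone |

**Comparison of the Convergence Rates.** The last term of (8) is the Chernoff bound for the event $\{T_k\le c_1k\}$. Combined with (1), it yields the exponent $\theta c_1k$, which gives (8) when $c_1\ge1/2$. The factor $1-c_1$ in [4] may therefore be a misprint for $c_1$. Both readings follow from (7), for every $c_1\in(0,1)$.

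In [4], the rate of (NM) is compared with the rate $\mu/L$ of gradient descent after discarding the factor $1-c_1$. By (7), that factor is not needed, and $\theta\ge\mu/L$ holds exactly when $a\ge(L_0/\mu_0)^{1/4}\sqrt{\mu/L}$.

## A Proofs of Section 4

### A.1 Proof of Theorem 4.1

By (QG),
$$V(x_0,x_0)\le f(x_0)+\tfrac b2\|x_0\|^2\le(1+b/\mu_0)f(x_0)=K_0.$$

**(i)** Let $E_t=f(x_t)+\frac b2\|z_t\|^2$. Using $b\gamma'=\eta$, then $2\langle z,x-z\rangle\le\|x\|^2-\|z\|^2$, and finally Lemma 3.1, we get
$$\begin{aligned}\dot E_t&=-\eta\langle\nabla f(x_t),x_t\rangle-\gamma\|\nabla f(x_t)\|^2+\theta b\langle z_t,x_t-z_t\rangle\\&\le-\eta\langle\nabla f(x_t),x_t\rangle+\theta\tfrac b2\|x_t\|^2-\theta\tfrac b2\|z_t\|^2\ \le\ -\theta E_t.\end{aligned}$$
Hence $f(x_t)\le E_t\le e^{-\theta t}E_0\le K_0e^{-\theta t}$.

**(ii)** By Lemma 3.2 and induction,
$$\mathbb E[f(\tilde x_k)]\le\mathbb E[V(\tilde x_k,\tilde z_k)]\le e^{-\theta k}V(x_0,x_0)\le K_0e^{-\theta k}.$$
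Markov's inequality gives the second half of (7). This implies (8), since $e^{-\theta k}\le e^{-\theta(1-c_1)k}$. ∎

### A.2 Stochastic Gradients

Appendix D.3 of [4] extends part (ii) to stochastic gradients under a strong growth condition. The same proof gives this extension.

**Theorem A.1.** *Let $f\in\mathrm{PL}^\mu\cap\mathrm{AC}^a\cap\mathrm{LS}^L$. In (NM), replace $\nabla f(\tilde y_k)$ by $\nabla f(\tilde y_k,\xi_k)$, where the $\xi_k$ are i.i.d. and independent of the waiting times. Assume that, for some $\rho\ge1$ and all $x$,*
$$\mathbb E_\xi[\nabla f(x,\xi)]=\nabla f(x),\qquad \mathbb E_\xi\|\nabla f(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2.$$
*Take $\gamma=1/(\rho L)$ and $\eta=\rho^{-1}\sqrt{b/L}$, with $\gamma'$ and $\eta'$ given by (2). Then (7) and (8) hold with $\theta=\frac a\rho(\mu_0/L_0)^{1/4}\sqrt{\mu/L}$.*

*Proof.* In the proof of Lemma 3.2, write $G=\nabla f(y,\xi)$ and redefine $\psi(s):=\mathbb E_\xi[V(y-\gamma G,\ w-\gamma'G)]$. Since $\rho L\gamma^2=\gamma$ and $\rho b\gamma'^2=\gamma$,
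$$\mathbb E_\xi[f(y-\gamma G)]\le f(y)-\tfrac\gamma2\|g\|^2,\qquad \mathbb E_\xi\big[\tfrac b2\|w-\gamma'G\|^2\big]\le\tfrac b2\|w\|^2-\eta\langle g,w\rangle+\tfrac\gamma2\|g\|^2.$$
So (5) still holds. We also have $\theta^2\le\mu/(\rho^2L)\le\gamma\mu\le1$. The rest of the proofs of Lemma 3.2 and Theorem 4.1 (ii) is unchanged. ∎

## B Background Details

We recall why $\mu\le\mu_0\le L_0\le L$. The middle inequality is clear, and the last is (LS) at $y=0$. The first is the quadratic growth of PL functions (see [6]), for which we give the standard Ekeland-type argument.

Fix $x$ and $0<m<\sqrt\mu$. The continuous coercive function $v\mapsto\sqrt{2f(v)}+m\|v-x\|$ attains its minimum. It cannot do so at a point $v\ne0$: there, by (PL), the first term has a gradient of norm at least $\sqrt\mu$, while the second term is $m$-Lipschitz. So the minimum is at $0$, and comparison with $v=x$ gives $m\|x\|\le\sqrt{2f(x)}$. Letting $m\to\sqrt\mu$ yields $\mu_0\ge\mu$.
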